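\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\items}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{A $\frac37$ share guarantee for submodular agents with equal entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to agents with monotone submodular valuations, with the maximin share (MMS) and the anyprice share (APS) as benchmarks. For equal entitlements, Ben Uziahu and Feige [2023] proved that every agent can be given $\frac{10}{27}\approx 0.370$ of her MMS. We raise the ratio to $\frac37\approx 0.429$, for every number of equally entitled agents, and prove it with respect to the APS, which is at least as large as the MMS. For arbitrary entitlements we obtain the same ratio under the assumption that no agent values a single item at $\frac37$ of her APS or more. In both settings a randomized polynomial time algorithm finds the allocation with high probability. In place of a bidding game, our proof combines an inequality of Frankl from extremal set theory with a new bound on the time that a random stream of items needs in order to reach a given submodular value.
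\end{abstract}

\section{Introduction}

A set $\items$ of $m$ indivisible items is to be divided, without payments, among $n$ agents. Agent $i$ has a valuation $v_i:2^{\items}\to\mathbb{R}_{\ge0}$ and an entitlement $b_i>0$, where $\sum_i b_i=1$. Entitlements are \emph{equal} if $b_i=\frac1n$ for all $i$. We ask what fraction of her fair share can be promised to every agent when the valuations are submodular.

\subsection{Fairness notions and their approximation}

A share assigns to each agent a target value that depends only on her own valuation and entitlement. The usual share for equal entitlements is the \emph{maximin share} (MMS) of Budish~\cite{Budish11}. The \emph{anyprice share} (APS) of Babaioff, Ezra and Feige~\cite{BEF21} is defined for all entitlements, and for equal entitlements it is at least the MMS. Both are defined in Section~\ref{sec:definitions}.

It may be impossible to give all agents their MMS, even with additive valuations~\cite{KPW18}. One therefore looks for a \emph{$\rho$-MMS} (or \emph{$\rho$-APS}) allocation, in which every agent gets at least $\rho$ times her share, with $\rho$ as large as possible.

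\subsection{Classes of valuation functions}

All valuations in this paper are monotone and satisfy $v(\emptyset)=0$. We write $C+e$ for $C\cup\{e\}$, and $v(e\mid C)=v(C+e)-v(C)$ for the \emph{marginal value} of $e$. A valuation is \emph{submodular} if $v(e\mid C)\ge v(e\mid C')$ whenever $C\subseteq C'$. Algorithms access valuations by value queries, each of which returns $v(S)$ for one set $S$.

\subsection{Our main results}

Ben Uziahu and Feige~\cite{BUF23} proved that submodular agents have a $\frac{10}{27}$-MMS allocation when entitlements are equal, and a $\frac13$-APS allocation when they are arbitrary. Our main result strengthens the first of these theorems, in both the ratio and the benchmark.

\begin{theorem}\label{thm:equal}
Every instance with submodular valuations and equal entitlements has a $\frac37$-APS allocation. In particular, it has a $\frac37$-MMS allocation.
\end{theorem}

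Call item $e$ \emph{large} for agent $i$ if $v_i(e)\ge\frac37\APS_i$. With equal entitlements, large items can be handed out in advance. The rest of our proof does not use the equality of entitlements.

\begin{theorem}\label{thm:arbitrary}
Every instance with submodular valuations and arbitrary entitlements, in which no item is large for any agent, has a $\frac37$-APS allocation.
\end{theorem}

For instances that have both unequal entitlements and large items, we do not improve on~\cite{BUF23}.

The two theorems follow from a statement about a single agent. Let $Y$ be the random bundle obtained by choosing $p$ uniformly in $[0,1]$, and then including every item independently with probability $p$. An inequality of Frankl~\cite{Frankl19} implies that targets $t_1,\dots,t_n$ can be met simultaneously whenever $\sum_i\Pr[v_i(Y)<t_i]<1$. Our technical contribution is the following bound on these probabilities.

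\begin{theorem}\label{thm:random}
If agent $i$ has a submodular valuation and no item is large for her, then
\[
\Pr\left[v_i(Y)<\tfrac37\APS_i\right]\le 1-\exp(-b_i)<b_i .
\]
\end{theorem}

The proofs lead to an algorithm that never computes a share. It uses the answers to its queries only to compare two bundles under the same valuation.

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:equal}, and in that of Theorem~\ref{thm:arbitrary}, a randomized algorithm finds a $\frac37$-APS allocation with probability at least $1-\delta$, in time polynomial in $n$, $m$ and $\log\frac1\delta$.
\end{corollary}

We do not claim that $\frac37$ is the best constant in Theorem~\ref{thm:random}. Proposition~\ref{prop:negative} shows that it cannot be replaced by $0.49$.

\subsection{Basic definitions}\label{sec:definitions}

\begin{definition}
The \emph{maximin share} $\MMS_i$ is the largest $t$ such that $\items$ can be partitioned into $n$ bundles, each of $v_i$-value at least $t$.
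\end{definition}

Of the two equivalent definitions of the APS in~\cite{BEF21}, we use the one that does not involve prices.

\begin{definition}\label{def:APS}
The \emph{anyprice share} $\APS_i$ is the largest $t$ for which there is a random bundle $B$ such that $v_i(B)\ge t$ always holds, and $\Pr[e\in B]\le b_i$ for every item $e$.
\end{definition}

When $b_i=\frac1n$, a uniformly random part of an MMS partition shows that $\APS_i\ge\MMS_i$.

\subsection{Related work}

We list the results that are closest to ours. Entitlements are equal unless stated otherwise.

\begin{itemize}
\item Submodular valuations.
\begin{itemize}
\item General guarantees. Barman and Krishnamurthy~\cite{BK20} obtained about $0.21$ of the MMS, Ghodsi et al.~\cite{GHSSY18} obtained $\frac13$, and Ben Uziahu and Feige~\cite{BUF23} obtained $\frac{10}{27}$ by a strategy for a bidding game. The last ratio is the best one reported in the recent papers~\cite{FF26,LS26}. Rounding the multilinear extension gives $\frac12(1-\frac1e-o(1))$~\cite{CKMV25}.
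\item Special cases. The ratio $\frac12$ is attainable for separable piecewise linear concave valuations~\cite{CKKM23}, and for at most four agents~\cite{CCMS25}. For identical valuations, where only computation is an issue, Boehmer~\cite{Boehmer26} gives a $0.4$-approximation algorithm.
\item Impossibility. No ratio above $\frac23$ can be guaranteed~\cite{CCMS25}.
\end{itemize}

\item Other classes. There are $\frac79$-MMS allocations for additive valuations~\cite{HZ25}, and $\frac5{16}$-MMS allocations for XOS valuations~\cite{LS26}, a class that contains the submodular ones.

\item Random orders. Feige and Fine~\cite{FF26} run envy cycle elimination on randomly ordered items, after one greedy pick per agent. For submodular valuations they prove the existence of allocations that are both EF1 and $0.142$-MMS, and their algorithm also needs only comparisons. Like ours, their analysis starts from the fact that a random item of a valuable bundle has a substantial expected marginal value.

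\item Random bundles and extremal set theory. Babichenko, Feldman, Holzman and Narayan~\cite{BFHN24} introduced shares defined by quantiles of the value of a random bundle, and related their feasibility to rainbow matchings in set families. See also~\cite{JMR26}. There, items are included with a fixed probability. The feasibility criterion that we use (Lemma~\ref{lem:frankl}) is not new: it restates Frankl's bound on the binomial norms of cross-dependent families~\cite{Frankl19}.
\end{itemize}

\section{Proofs of our results}

\subsection{Preliminaries}

The following reduction is standard (see, e.g.,~\cite{BUF23}).

\begin{claim}\label{cl:reduce}
In an instance with $n\ge2$ equally entitled agents, remove one agent and one item $e$, and give the other agents entitlement $\frac1{n-1}$. Then the APS of no remaining agent decreases.
\end{claim}

\begin{proof}
Condition the random bundle of Definition~\ref{def:APS} on the event $e\notin B$, whose probability is at least $1-\frac1n$. Every other item now appears with probability at most $\frac1{n-1}$.
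\end{proof}

Since $\int_0^1\binom mj p^j(1-p)^{m-j}\,dp=\frac1{m+1}$, the size of $Y$ is uniform in $\{0,\dots,m\}$. Given its size, $Y$ is a uniformly random set. We include a proof of the next lemma because our algorithm follows it.

\begin{lemma}[Frankl~\cite{Frankl19}]\label{lem:frankl}
If $\sum_i\Pr[v_i(Y)<t_i]<1$, then there are disjoint bundles $C_1,\dots,C_n$ with $v_i(C_i)\ge t_i$ for all $i$.
\end{lemma}

\begin{proof}
Consider disjoint bundles $C_1,\dots,C_n$, and let $R$ be the set of unallocated items. Let $R_j$ be a uniformly random subset of $R$ of size $j$, and define
\[
K_i=\sum_{j=0}^{|R|}\Pr[v_i(C_i\cup R_j)<t_i],\qquad \Delta=|R|+1-\sum_i K_i .
\]
We start with empty bundles. Then $K_i=(m+1)\Pr[v_i(Y)<t_i]$, and so $\Delta>0$.

Suppose that $\Delta>0$ and that $v_a(C_a)<t_a$ for some agent $a$. Then $R\neq\emptyset$, as otherwise $K_a=1$ and $\Delta\le0$. Move a uniformly random item from $R$ to $C_a$. The expectation of the new $K_a$ is the sum of the terms $j=1,\dots,|R|$ of the old one, which is $K_a-1$. For $i\ne a$, the expectation of the new $K_i$ is the sum of the terms $j=0,\dots,|R|-1$ of the old one, which is at most $K_i$. As $|R|$ drops by one, $\Delta$ does not decrease in expectation. Hence some item can be moved to $C_a$ without decreasing $\Delta$. After at most $m$ such steps all targets are met.
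\end{proof}

By monotonicity, items that are left over can be allocated arbitrarily.

\subsection{The value of a random bundle}\label{sec:random}

In this section we prove Theorem~\ref{thm:random}. We drop the index of the agent. We may assume that her APS is positive, and we scale $v$ so that it equals~$7$. Thus $v(e)<3$ for every item $e$. A set is \emph{acceptable} if its value is at least~$3$. Fix a random bundle $B$ such that $v(B)\ge7$ always holds and $q_e:=\Pr[e\in B]\le b$ for all $e$.

\subsubsection*{A waiting time}

Let $(\xi_e)_{e\in\items}$ be independent exponential random variables of mean~$1$. Item $e$ \emph{arrives} at time $\xi_e/q_e$ (never, if $q_e=0$). For a set $C$, let $T(C)$ be the expected time until the union of $C$ and the items that have arrived is acceptable. The function $T$ is finite, does not increase when items are added to $C$, and vanishes on acceptable sets. Most of our work goes into the following lemma.

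\begin{lemma}\label{lem:time}
$T(\emptyset)\le1$.
\end{lemma}

Let $C$ be a set that is not acceptable. Conditioning on the first arrival outside $C$, and using the lack of memory of the exponential distribution, gives
\begin{equation}\label{eq:first}
1=\sum_{e\in\items}q_e\bigl(T(C)-T(C+e)\bigr)=\E\sum_{e\in B}\bigl(T(C)-T(C+e)\bigr).
\end{equation}
All terms in these sums are nonnegative.

The \emph{gap} of $C$ is $g=3-v(C)\in(0,3]$. Item $e$ is \emph{finishing} for $C$ if $v(e\mid C)\ge g$. If $0<v(e\mid C)<g$, we call $C+e$ a \emph{successor} of $C$. Its gap is $ug$, where $u=1-v(e\mid C)/g\in(0,1)$ is the \emph{ratio} of the successor. All inductions in this section are on $|\items\setminus C|$, so that the inductive hypothesis applies to successors.

Let $k_B$ be the number of finishing items in $B$. Let $D_B$ be the sum of the marginal values $v(e\mid C)$ of the other items of $B$, divided by $g$. Throughout, omitting the subscript $B$ means taking the expectation over $B$. For example, $k=\E[k_B]$ and $D=\E[D_B]$.

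\begin{claim}\label{cl:step}
Let $C$ be a set that is not acceptable.
\begin{enumerate}
\item[(i)] $k\cdot T(C)\le1$.
\item[(ii)] Let $F,A\ge0$ satisfy $kF+DA\ge1$. If $T(C')\le F-(1-u)A$ for every successor $C'$, where $u$ is the ratio of $C'$, then $T(C)\le F$.
\end{enumerate}
\end{claim}

\begin{proof}
In the last sum of~\eqref{eq:first}, a finishing item contributes $T(C)$. This proves (i). For (ii), suppose that $T(C)>F$. Then a finishing item contributes more than $F$, and any other item of positive marginal value contributes more than $A\cdot v(e\mid C)/g$. As $B$ always contains an item of positive marginal value, the right hand side of~\eqref{eq:first} exceeds $kF+DA\ge1$, a contradiction.
\end{proof}

We first illustrate the use of Claim~\ref{cl:step} on a weaker statement, which corresponds to the ratio $\frac13$.

\begin{proposition}\label{prop:third}
If $v(B)\ge9$ always holds, then $T(C)\le\frac12+\frac g6$ for every set $C$ that is not acceptable. In particular, $T(\emptyset)\le1$.
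\end{proposition}

\begin{proof}
Use induction and Claim~\ref{cl:step}(ii), with $F=\frac12+\frac g6$ and $A=\frac g6$. By submodularity, the marginal values of the items of $B$ sum to more than $6$, and each is below $3$. If $k_B=0$ then $D_BA\ge1$. If $k_B=1$ then $D_BA\ge\frac12$. Since $F\ge\frac12$, we get $k_BF+D_BA\ge1$ in all cases.
\end{proof}

When $v(B)$ is only $7$, this argument fails for sets that have a small gap and few finishing items. However, for such sets the term $\frac12$ is too pessimistic. That term is the time needed to wait for one of only two finishing items per bundle. Two items can carry all the remaining value of a bundle only if their marginal values are substantial, whereas an item that is not yet finishing has marginal value below the current gap. We now make this observation quantitative.

\subsubsection*{Bounds that depend on the finishing items}

Let $\mu_B$ be the sum of the marginal values of the finishing items of $B$, and define
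\[
y_B=\frac{\max\{0,\,4-\mu_B\}}{g},\qquad
z_B=\begin{cases}y_B-1&\text{if }k_B=0,\\ y_B&\text{otherwise.}\end{cases}
\]
By submodularity and monotonicity, $\mu_B+gD_B\ge v(B\cup C)-v(C)\ge4+g$. Every marginal value is below $3$. Therefore,
\begin{equation}\label{eq:types}
\begin{array}{lll}
k_B=0:\quad & y_B=4/g,\quad & D_B\ge y_B+1;\\
k_B=1: & y_B\ge 1/g, & D_B\ge y_B+1;\\
k_B\ge2: & y_B\ge0, & D_B\ge y_B.
\end{array}
\end{equation}
In particular, $0\le z\le y$ and $k+y>0$. Checking the three rows and taking expectations, we get
\begin{equation}\label{eq:drift}
D\ge y,\qquad D\ge y+1-\tfrac k2,\qquad D\ge z+2-k .
\end{equation}

\begin{claim}\label{cl:successor}
Let $C'$ be a successor of $C$ of ratio $u$, and mark its parameters by primes. Then
\[
k'\ge k,\qquad k'+uy'\ge k+y,\qquad k'+uz'\ge k+z .
\]
\end{claim}

\begin{proof}
We prove the inequalities for each $B$. By monotonicity, an item that is finishing for $C$ is finishing for $C'$, so $k'_B\ge k_B$. By submodularity, no marginal value increases. In particular, every newly finishing item has marginal value below $g$. Hence $\mu'_B\le\mu_B+g(k'_B-k_B)$. As the gap of $C'$ is $ug$, this gives $uy'_B\ge y_B-(k'_B-k_B)$, which is the second inequality. If $k'_B\ge1$ then the third one follows, since $z'_B=y'_B$ and $z_B\le y_B$. If $k'_B=0$ then $k_B=0$, and $uz'_B=4/g-u\ge z_B$.
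\end{proof}

\begin{lemma}\label{lem:three}
Let $C$ be a set that is not acceptable.
\begin{enumerate}
\item[(a)] $T(C)\le\dfrac{2}{y+\frac32k}$.
\item[(b)] If $k+y\ge2$, then $T(C)\le\dfrac{3}{y+\frac32k+\frac32}$.
\item[(c)] If $k+z\ge2.05$, then $T(C)\le\dfrac{7/3}{z+\frac32k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the three parts in order, each by induction, and present the arguments together using the following notation.
\[
\begin{array}{c|cccc}
 & w & N & \gamma & D_0\\ \hline
\text{(a)} & y & 2 & 0 & y\\
\text{(b)} & y & 3 & 3/2 & y+1-k/2\\
\text{(c)} & z & 7/3 & 1 & z+2-k
\end{array}
\qquad\quad
\begin{array}{l}
U=k+w,\\ Z=w+\frac32k+\gamma,\\ F=N/Z.
\end{array}
\]
We need to show that $T(C)\le F$. By Claim~\ref{cl:successor}, the conditions in (b) and (c) are inherited by successors.

If $kF\ge1$, we are done by Claim~\ref{cl:step}(i). So assume that $Z>Nk$. In part (c) we may also assume that $k<3$. Indeed, otherwise $Z>7$, and part (a) gives $T(C)\le\frac2{Z-1}\le\frac{7/3}{Z}$.

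These assumptions imply that $D_0>0$. In (a), we have $y>\frac k2$. In (b), we have both $D_0>k-\frac12$ and $D_0\ge1-\frac k2$. In (c), we have $D_0>1-\frac k6$. Set
\[
A=\frac{1-kF}{D_0}=\frac{Z-Nk}{ZD_0}>0,\qquad \ell(u)=F-(1-u)A .
\]
By~\eqref{eq:drift}, $kF+DA\ge1$. By Claim~\ref{cl:step}(ii), it remains to show that $T(C')\le\ell(u)$ for every successor $C'$ of ratio $u$.

\medskip\noindent\emph{Two inequalities.} We shall use
\begin{align}
NwD_0-Z(Z-Nk)&\ge0,\label{eq:I1}\\
NU(D_0+k)-Z(U+D_0)&\ge0.\label{eq:I2}
\end{align}
In (a), the left hand sides are $y^2-ky+\frac34k^2$ and $\frac12k^2$, which are nonnegative. In (b), they are
\[
\tfrac58U^2+\tfrac{11}8(y-k)^2+\tfrac14k^2-\tfrac94
\qquad\text{and}\qquad
y(U-1)+\tfrac34k+\tfrac34k^2-\tfrac32 ,
\]
which are nonnegative because $U=k+y\ge2$. In (c), they are $Q_1/3$ and $Q_2/3$, where $Q_1$ and $Q_2$ are shown to be nonnegative in Claim~\ref{cl:quadratics} in the appendix.

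For $0<u\le1$ let $Z_u=w/u+\frac32k+\gamma$. Since $uZ_u\le Z$, inequality~\eqref{eq:I1} gives
\[
F-\frac N{Z_u}=\frac{(1-u)Nw}{Z\cdot uZ_u}\ge\frac{(1-u)Nw}{Z^2}\ge(1-u)A .
\]
Thus $N/Z_u\le\ell(u)$. Moreover, $\ell(0)=\frac{F(D_0+k)-1}{D_0}$, so~\eqref{eq:I2} says that $\ell(0)\ge1/U$. In particular,
\begin{equation}\label{eq:ends}
\ell(0)\ge\frac1U,\qquad \ell\left(\tfrac23\right)\ge\frac{N}{\frac32U+\gamma}.
\end{equation}

\medskip\noindent\emph{Successors with $u\ge\frac23$.} By Claim~\ref{cl:successor} and since $\frac1u\le\frac32$,
\[
w'+\tfrac32k'\ge\frac{U-k'}{u}+\tfrac32k'\ge\frac{U-k}u+\tfrac32k=Z_u-\gamma .
\]
The inductive hypothesis gives $T(C')\le N/Z_u\le\ell(u)$.

\medskip\noindent\emph{Successors with $u<\frac23$, in parts (a) and (b).} We have $k'T(C')\le1$ by Claim~\ref{cl:step}(i), and $(y'+\frac32k')T(C')\le2$ by part (a) for $C'$. Add these inequalities with weights $1-\frac32u$ and $u$, to get $(k'+uy')T(C')\le1+\frac u2$. By Claim~\ref{cl:successor},
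\[
T(C')\le\frac{1+u/2}{U}.
\]
This bound and $\ell(u)$ are both linear in $u$, so it suffices to compare them at $u=0$ and $u=\frac23$. This is done by~\eqref{eq:ends}, because $\frac4{3U}\le N/(\frac32U+\gamma)$. The last inequality is an equality in (a), and is equivalent to $U\ge2$ in (b).

\medskip\noindent\emph{Successors with $u<\frac23$, in part (c).} Add $k'T(C')\le1$ and the inductive hypothesis $(z'+\frac32k'+1)T(C')\le\frac73$, with the same weights. By Claim~\ref{cl:successor}, this gives $(U+u)T(C')\le1+\frac56u$. Hence it suffices to show that
\[
P(u)=(U+u)\,\ell(u)-1-\tfrac56u
\]
is nonnegative on $[0,\frac23]$. By~\eqref{eq:ends}, $P(0)\ge0$ and $P(\frac23)\ge0$. As $P$ is quadratic with leading coefficient $A$, for $0\le t\le1$ we have
\[
P\left(\tfrac23t\right)=(1-t)P(0)+tP\left(\tfrac23\right)-\tfrac49At(1-t)\ \ge\ t(1-t)\left(P(0)+P\left(\tfrac23\right)-\tfrac49A\right).
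\]
The last factor equals $F(2U+\frac23)-A(\frac43U+\frac23)-\frac{23}9$. Multiplied by $9ZD_0$, it becomes
\[
(z+2-k)(19z+7.5k-9)-(3z+3-2.5k)(4z+4k+2).
\]
This is the polynomial $Q_3$ of Claim~\ref{cl:quadratics}, and so it is nonnegative.
\end{proof}

\subsubsection*{A bound that depends only on the gap}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
Define the increasing concave function
\[
\varphi(g)=\frac12+\int_0^g\frac{dx}{\max\{5.8,\ 4+x\}} .
\]
Using $\ln x\le\frac12(x-\frac1x)$ for $x\ge1$, we have
\[
\varphi(3)=\frac12+\frac9{29}+\ln\frac{35}{29}\le\frac12+\frac{315}{1015}+\frac{192}{1015}<1 .
\]
So it suffices to prove, by induction, that $T(C)\le\varphi(g)$ for every set $C$ that is not acceptable. By concavity, a successor of ratio $u$ satisfies $T(C')\le\varphi(ug)\le\varphi(g)-(1-u)g\varphi'(g)$. Hence Claim~\ref{cl:step}(ii) completes the inductive step whenever
\begin{equation}\label{eq:enough}
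\E\bigl[k_B\,\varphi(g)+gD_B\,\varphi'(g)\bigr]\ge1 .
\end{equation}

Suppose first that $g\ge1.8$. Then $\varphi'(g)=\frac1{4+g}$ and $\varphi(g)>0.8$. In the three rows of~\eqref{eq:types}, the expression inside the expectation is at least $1$, $\varphi(g)+\frac{1+g}{4+g}$ and $2\varphi(g)$, respectively. Each of these is at least $1$, so~\eqref{eq:enough} holds.

From now on $g<1.8$, so that $\varphi(g)=\frac{2.9+g}{5.8}$. By~\eqref{eq:types}, the expression inside the expectation is at least $1-\omega_B/5.8$, where
\[
\omega_B=\begin{cases}1.8-g&\text{if }k_B=0,\\ 1.9-2g&\text{if }k_B=1,\\ -2g&\text{if }k_B\ge2.\end{cases}
\]
If $\E[\omega_B]\le0$, then~\eqref{eq:enough} holds. We assume that $\E[\omega_B]>0$, and show that $T(C)\le\varphi(g)$ then follows from Lemma~\ref{lem:three}.

\medskip\noindent\emph{Case 1: $1.2\le g<1.8$.} Let $\alpha=\Pr[k_B\ge1]$. Our assumption implies that $(1-\alpha)(1.8-g)>\alpha(2g-1.9)$, and hence
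\[
\alpha<\frac{1.8-g}{g-0.1}\le\frac{10}{11}(1.8-g).
\]
If $k_B\ge1$, then~\eqref{eq:types} and $g\ge1$ give $g(k_B+y_B)\ge1+g$ and $g(y_B+\frac32k_B)\ge1+\frac32g$. If $k_B=0$, both quantities equal $4$. Therefore,
\begin{align*}
g(k+y)&\ge4-\alpha(3-g)\ge4-2(1.8-g)>2g,\\
g\left(y+\tfrac32k\right)&\ge4-\alpha\left(3-\tfrac32g\right)\ge4-\tfrac{15}{11}(1.8-g)(2-g).
\end{align*}
By the first line, Lemma~\ref{lem:three}(b) applies. Its bound is at most $\varphi(g)$ if $(2.9+g)(y+\frac32k+\frac32)\ge17.4$. By the second line,
\[
11g\left((2.9+g)\left(y+\tfrac32k+\tfrac32\right)-17.4\right)\ge-15g^3+30g^2+11.75g-29 .
\]
This cubic is concave on $[1.2,1.8]$, and its values at the endpoints are $2.38$ and $1.87$. Hence it is positive on the whole interval.

\medskip\noindent\emph{Case 2: $g<1.2$.} In the three rows of~\eqref{eq:types}, the quantity $g(k_B+z_B-2.05)$ is at least $4-3.05g$, $1-1.05g$ and $-0.05g$, respectively. For $g<1.2$, each of these is at least the corresponding value of $0.525\,\omega_B$. Taking expectations gives $k+z\ge2.05$, and so Lemma~\ref{lem:three}(c) applies.

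Let $Z_B=z_B+\frac32k_B+1$. Since $\frac73\cdot5.8<13.6$, it suffices to show that $(2.9+g)Z\ge13.6$. By~\eqref{eq:types}, $Z_B\ge2.5+\frac1g$ if $k_B\le1$ (for $k_B=0$ we use $g<1.2$), and $Z_B\ge4$ if $k_B\ge2$.

If $g\ge\frac23$, then $Z\ge2.5+\frac1g$, and
\[
(2.9+g)Z\ge8.25+2.5g+\frac{2.9}g\ge8.25+2\sqrt{7.25}>13.6 .
\]

If $g<\frac23$, let $\beta=\Pr[k_B\le1]$. Our assumption implies that $\beta(1.9-g)>2g(1-\beta)$, so $\beta>\frac{2g}{1.9+g}$. Hence
\[
Z\ge4+\beta\left(\frac1g-\frac32\right)\ge4+\frac{2-3g}{1.9+g},
\]
and $(2.9+g)Z\ge4(2.9+g)+(2-3g)>13.6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\theta$ be the first time at which the set of items that have arrived is acceptable. By Lemma~\ref{lem:time}, $\E[\theta]\le1$. The variables $1-\exp(-\xi_e)$ are independent and uniform in $[0,1]$. So we may take $Y=\{e: 1-\exp(-\xi_e)\le p\}$, where $p$ is uniform in $[0,1]$ and independent of them.

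An item that has arrived by time $\theta$ satisfies $\xi_e\le q_e\theta\le b\theta$. Hence $Y$ is acceptable whenever $p\ge1-\exp(-b\theta)$. By Jensen's inequality,
\[
\Pr[v(Y)<3]\le\E[1-\exp(-b\theta)]\le1-\exp(-b)<b.\qedhere
\]
\end{proof}

\subsection{Approximate APS-fair allocations for submodular agents}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Let $t_i=\frac37\APS_i$. By Theorem~\ref{thm:random}, $\sum_i\Pr[v_i(Y)<t_i]<\sum_ib_i=1$. Now apply Lemma~\ref{lem:frankl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
We use induction on $n$. The theorem is trivial if there is one agent or there are no items. If no item is large for any agent, apply Theorem~\ref{thm:arbitrary}. Otherwise, give some agent an item that is large for her, and remove both. By Claim~\ref{cl:reduce}, a $\frac37$-APS allocation of the remaining instance gives every other agent at least $\frac37$ of her original APS.
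\end{proof}

\subsection{Polynomial time algorithms}

The proofs above refer to the values $\APS_i$ and to the probabilities that define $K_i$. We replace both by sampling.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Assume that $m\ge1$, and let $L=\max\{n,m\}$ and $\eta=\frac1{9L^2}$. Every entitlement that we encounter is at least $\frac1L$. This is clear for equal entitlements. In the setting of Theorem~\ref{thm:arbitrary} we have $\APS_i>0$, so the bundle of Definition~\ref{def:APS} is never empty, which forces $b_i\ge\frac1m$. Consequently,
\begin{equation}\label{eq:room}
1-\exp(-b_i)\le b_i-\tfrac13b_i^2\le b_i-3\eta .
\end{equation}

\medskip\noindent\emph{Choosing targets.} For agent $i$, draw $s$ independent copies of $Y$. Let $t_i$ be the largest sampled value such that at most a $b_i-2\eta$ fraction of the samples have value strictly below it. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart90}, with probability at least $1-2\exp(-2s\eta^2)$, the empirical frequencies of all events $\{v_i(Y)<t\}$ are within $\eta$ of their probabilities. In that case:
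\begin{enumerate}
\item $\Pr[v_i(Y)<t_i]\le b_i-\eta$.
\item If no item is large for $i$, then $t_i\ge\frac37\APS_i$. Indeed, by Theorem~\ref{thm:random} and~\eqref{eq:room}, at most a $b_i-2\eta$ fraction of the samples have value below $\frac37\APS_i$. So the smallest of the other sampled values is a candidate for $t_i$.
\end{enumerate}

\medskip\noindent\emph{Meeting the targets.} We follow the proof of Lemma~\ref{lem:frankl}. By property~1, initially $\Delta\ge(m+1)n\eta$. In each step, choose an agent $a$ who is below her target. For every $e\in R$, estimate within $\frac\eta2$ the value that each $K_i$ would have if $e$ were moved to $C_a$. Each such value is $|R|$ times the probability of an event that we can sample, so by Hoeffding's inequality polynomially many samples suffice. Move the item for which the estimated $\Delta$ is largest. Some move does not decrease $\Delta$, and so the chosen move decreases it by at most $n\eta$. There are at most $m$ steps. Hence $\Delta$ stays positive, and all targets are met.

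\medskip\noindent\emph{The algorithms.} In the setting of Theorem~\ref{thm:arbitrary}, choose targets and meet them. By property~2, the result is a $\frac37$-APS allocation.

For equal entitlements, choose targets, and let $e_i$ be a most valuable item for agent $i$. By property~2, $\max\{v_i(e_i),t_i\}\ge\frac37\APS_i$. If $v_i(e_i)<t_i$ for all $i$, meet the targets. Otherwise, give $e_i$ to an agent $i$ with $v_i(e_i)\ge t_i$, and recurse on the remaining instance, stopping when one agent or no item is left. Correctness follows from Claim~\ref{cl:reduce}.

In total we make polynomially many estimates. With sample sizes that are polynomial in $L$ and $\log\frac1\delta$, all of them are accurate with probability at least $1-\delta$.
\end{proof}

\subsection{A negative example}

Removing large items and then applying Lemma~\ref{lem:frankl} cannot by itself give the ratio $\frac12$.

\begin{proposition}\label{prop:negative}
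For every sufficiently large $n$ there is a submodular valuation $v$ whose MMS and APS (for entitlement $\frac1n$) equal $1$, such that every item has value below $0.49$, and $\Pr[v(Y)<0.49]>\frac1n$.
\end{proposition}

\begin{proof}
For each $1\le j\le n$ there are three items $a_j,c_j^0,c_j^1$. Item $c_j^r$ covers the points $x\in\{0,1\}^n$ with $x_j=r$. Let $v(S)$ be $0.511$ times the fraction of points covered by $S$, plus $0.489$ if $S$ contains an $a$-item. This is a weighted coverage function, and hence it is submodular. Every item has value below $0.49$. Every triple $\{a_j,c_j^0,c_j^1\}$ has the maximum possible value $1$, so both shares equal $1$.

A set has value below $0.49$ in each of the following two disjoint cases.
\begin{itemize}
\item It has no $a$-item, and it has at most four $c$-items, all with distinct indices $j$. Its value is then at most $0.511\cdot\frac{15}{16}$.
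\item It has an $a$-item and no $c$-item.
\end{itemize}
Write $p=t/n$. For fixed $t$ and $n\to\infty$, the numbers of $a$-items and $c$-items in $Y$ converge to independent Poisson variables of means $t$ and $2t$. The probability that two $c$-items of $Y$ share an index tends to $0$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\ n\Pr[v(Y)<0.49]\ \ge\int_0^\infty\Bigl(e^{-3t}\sum_{j=0}^4\frac{(2t)^j}{j!}+(1-e^{-t})e^{-2t}\Bigr)dt
=1-\left(\tfrac23\right)^5+\tfrac16>1.\qedhere
\]
\end{proof}

\appendix

\section{A technical claim}

The following inequalities are used in the proof of Lemma~\ref{lem:three}(c). All decimals are exact.

\begin{claim}\label{cl:quadratics}
If $0\le k\le3$ and $k+z\ge2.05$, then the following polynomials are nonnegative:
\begin{align*}
Q_1&=4z^2+(8-9k)z+3.75k^2-2k-3,\\
Q_2&=z^2+(2-2k)z+5k-6,\\
Q_3&=7z^2+(11-13.5k)z+2.5k^2+17k-24.
\end{align*}
\end{claim}

\begin{proof}
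For fixed $k$, each $Q_j$ is a convex quadratic in $z$. The table gives its minimizer over all real $z$, its minimum, and its value at $z=2.05-k$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 & \text{minimizer} & \text{minimum} & \text{value at } z=2.05-k\\ \hline
Q_1 & \frac{9k-8}{8} & \frac7{16}(3k-4)(4-k) & 16.75k^2-44.85k+30.21\\
Q_2 & k-1 & -k^2+7k-7 & 3k^2-5.2k+2.3025\\
Q_3 & \frac{13.5k-11}{14} & \frac1{28}(-112.25k^2+773k-793) & 23k^2-50.375k+27.9675
\end{array}
\]
The three minima are concave in $k$, and are nonnegative at $k=\frac43$ and at $k=3$. This proves the claim for $\frac43\le k\le3$.

If $k<\frac43$, then each minimizer is at most $\frac12$, which is less than $2.05-k$. So $Q_j$ is increasing for $z\ge2.05-k$, and is at least the entry in the last column. These entries are positive for every $k$, because their discriminants are negative:
\[
44.85^2<2012<67\cdot30.21,\qquad 5.2^2<27.1<12\cdot2.3025,\qquad 50.375^2<2538<92\cdot27.9675 .\qedhere
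\]
\end{proof}

\end{document}
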